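\documentclass[a4paper,oneside,onecolumn,number,preprint,centertitle]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,enumerate,hyperref}
\newcommand{\RR}{\mathbb R}
\newcommand{\T}{^{\top}}
\newcommand{\one}{\mathbf 1}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\diag}{\operatorname{diag}}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{ass}{Assumption}
\theoremstyle{definition}
\newtheorem{rem}{Remark}
\newtheorem{exmp}{Example}

\begin{document}
\begin{frontmatter}
\title{Minimax Linear Regulators for Positive Systems\\ with Delayed and Decentralized Measurements}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The minimax linear regulator for positive systems has an explicit solution when the current state is known. We consider the problem in which the inputs are divided among stations, each reading some of the states with its own delays. Every station must respect its input bounds whatever the disturbances and the other stations do within theirs. Under a structural assumption, we solve this problem exactly over all nonlinear policies, on finite horizons and, given a detectability condition, on the infinite horizon.

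The assumption holds if each station reads the whole state with one delay. If the nonnegative disturbance can enter each measured state separately, it also holds for local sensors in acyclic networks, and for every pattern of sensors and delays when each input and disturbance column has a single sign. Neither partial nestedness nor quadratic invariance is required. The optimal policy is linear, but in general it is not certainty equivalent. Two coupled algebraic equations determine it, together with the minimum $L_1$-induced gain and exact robust delay margins. Without the structural assumption, it is NP-hard to tell whether the optimal value is zero or infinite, even for one station.
\end{abstract}
\end{frontmatter}

\section{Introduction}
\subsection{Motivation}
A positive system with linear cost and input bounds $|u|\le Ex$ has a linear optimal cost function \cite{Rantzer22,LiRantzer}. This remains true against adversarial disturbances, as shown in discrete time in \cite{GTR} and in continuous time by Gurpegui, Jeeninga, Tegling and Rantzer \cite{GJTR}. The latter work allows a nonnegative disturbance $w$ and a state-bounded disturbance $|v|\le Gx$. It reduces the Isaacs equation to
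\begin{align}\label{eq:source}
0=s+A\T p+G\T|H\T p-\delta|-E\T|r+B\T p|,
\end{align}
which has one unknown per state. The result is intended for large networks, such as a river with many dams.

In such networks measurements arrive late, and different actuators receive different ones. The solution of \cite{GJTR} does not tolerate this. Its inputs lie on the boundary $|u|=Ex$, so an arbitrarily small delay can make them infeasible. (If an actuator physically sets the fraction $u_i/E_ix$, as in the bilinear models of \cite{Blanchini}, no measurement is needed. We consider actuators that command $u_i$ itself.)

There are two obstacles to an exact theory. First, decentralized problems can have nonlinear optimal policies \cite{Witsenhausen}, and are NP-hard in general \cite{PT}. Most exact solutions rely on partial nestedness \cite{HoChu} or quadratic invariance \cite{RL}; see \cite{LL,KL} for problems with delays, and \cite{Rotkowitz} for an exception with a worst-case criterion. A cascade of dams with local sensors satisfies neither condition. Second, the size of $v$ depends on the state, so the control affects the quality of later estimates. The $H_\infty$ theory of systems with delays \cite{MM} treats additive disturbances, which do not have this effect.

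For positive systems, structured static gains can be optimized by convex programming \cite{TL,Briat,Rantzer15}, and guaranteed state bounds are provided by interval observers \cite{Gouze,BK}. Ohlin, Rantzer and Tegling \cite{ORT} recently used upper and lower observers for stabilization, as a step towards a theory of optimal control and estimation. These works design within a prescribed class of linear controllers or observers. Here we optimize over nonlinear policies with arbitrary memory.

Our contributions are the following. Items C1--C3 require Assumption~\ref{ass:main} below. They concern \emph{safe} policies, under which no station relies on the cooperation of the others to keep its own bounds.
\begin{enumerate}[C1.]
\item The largest input that a station can safely apply is a linear function of its measurements and past inputs (Lemma~\ref{lem:cap}).
\item The minimax problem with both disturbances is solved explicitly, on finite horizons and, under a detectability condition, on the infinite horizon (Theorems~\ref{thm:fin} and~\ref{thm:inf}). With full undelayed information the formulas reduce to those of \cite{GJTR}.
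\item We obtain the minimum $L_1$-induced gain and an exact test for robust stabilizability (Corollary~\ref{cor:gain}). Under further sign conditions, the synthesis is one linear program (Theorem~\ref{thm:lp}).
\item Without Assumption~\ref{ass:main}, deciding whether the value is finite is NP-hard (Theorem~\ref{thm:hard}).
\end{enumerate}
For well-posed policies, safety costs nothing when there is one station, or in the river of Section~\ref{sec:river} (Proposition~\ref{prop:joint}). In general it is a restriction (Example~\ref{ex:margin}).

Our verification argument extends the cost decomposition of \cite{GJTR}. Reasoning about all trajectories consistent with the data is classical in minimax control \cite{BR,ShammaTu}, and our controllers resemble the predictors of \cite{MO}. The main new step is the construction of one consistent trajectory that attains a linear lower bound on $E_ix(t)$. This turns the information constraints into linear inequalities, for which explicit multipliers can be found.

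\subsection{Problem Setup}
The plant and its constraints are
\begin{align}
&\dot x=Ax+Bu+Fw+Hv,\qquad x(0)=x_0\in\RR^n_+,\label{eq:plant}\\
&|u|\le Ex,\qquad w\ge0,\qquad |v|\le Gx,\label{eq:con}
\end{align}
where $u\in\RR^m$, the matrices $E,F,G$ are nonnegative, and $E$ has no zero row. The signals $u,v,w$ are locally integrable. A solution of \eqref{eq:plant} is \emph{feasible} if $x\ge0$ and \eqref{eq:con} holds. For $\gamma\ge0$, the cost is
\[
J_T=\int_0^T\big(s\T x+r\T u-\gamma\T w-\delta\T v\big)\,dt,\qquad J_\infty=\limsup_{T\to\infty}J_T .
\]
Throughout we make the two assumptions of \cite{GJTR}:
\begin{align}
&A-|B|E-|H|G\ \text{ is Metzler},\label{eq:metz}\\
&s\ge E\T|r|-G\T|\delta|.\label{eq:s}
\end{align}
The states are the nodes of a graph, with an edge $j\to l$ if $l\ne j$ and $A_{lj}>0$. Node $l$ is \emph{downstream} of $j$ if $l=j$ or a directed path leads from $j$ to $l$.

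\paragraph{Stations} The inputs are partitioned into sets $I_a$, one for each station $a$, and $a(i)$ denotes the owner of input $i$. Station $a$ receives $x_j$ with delay $\tau_{aj}\in[0,\infty]$. It \emph{reads} node $j$ if $\tau_{aj}<\infty$. Its record at time $t$ is
\[
Y_a(t)=\big(x_j(t'):\ 1\le j\le n,\ 0\le t'\le t-\tau_{aj}\big).
\]
A policy of the station is any rule $u_i(t)=\mu_i(t,Y_a(t))$, $i\in I_a$.

Let $S_a$ consist of the nodes that $a$ reads and the supports of the rows $E_i$, $i\in I_a$. The \emph{zone} $Z_a$ is the set of nodes that are downstream of a node of $S_a$ and have a node of $S_a$ downstream of them. No path leaves a zone and returns to it.

The stations do not know $x_0$. We allow station $a$ to know a \emph{prior} bound $x_0\ge\chi^a$, where $\chi^a\ge0$ is supported on $Z_a$. Initial states are always understood to satisfy these bounds. The main case is $\chi^a=0$, but other priors are needed in the proofs.

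From the viewpoint of station $a$, the plant is
\[
\dot x=Ax+B^au^a+Fw+H^av^a .
\]
Here $u^a$ contains its own inputs, while $v^a$ contains $v$ and the inputs of all other stations. We call the columns of $H^a$ \emph{foreign}. Stacking the corresponding rows of $G$ and $E$ gives their bound $|v^a|\le G^ax$.

\paragraph{Policies} A policy of station $a$ is \emph{safe} if $|u_i(t)|\le E_ix(t)$ for all $i\in I_a$, all $t$, and every solution on $[0,t]$ along which the station follows the policy and
\begin{align}\label{eq:world}
x(0)\ge\chi^a,\qquad w\ge0,\qquad |v^a|\le G^a|x| .
\end{align}
We write $|x|$ so as not to presuppose positivity. A \emph{modulation} is a measurable diagonal matrix function $D(t)$ with $|D(t)|\le I$. A collection $\mu$ of policies is \emph{admissible} if
\begin{enumerate}[(P1)]
\item the policy of every station is safe;
\item for every $x_0$, every $w\ge0$ and every modulation $D$, the closed loop with $v=DGx$ has a solution on the whole horizon, and all its solutions are feasible.
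\end{enumerate}
The problem, for $0<T\le\infty$, is
\begin{align}\label{eq:prob}
\inf_{\mu\ \mathrm{admissible}}\ \sup_{w,v}\ J_T ,
\end{align}
where the supremum is over the closed-loop solutions in (P2) starting at $x_0$.

\begin{ass}\label{ass:main}
Every station $a$ satisfies (a) or (b).
\begin{enumerate}[(a)]
\item It reads all nodes with the same finite delay $\tau_a$.
\item For each node $j$ that it reads, some column of $F$ is a positive multiple of the $j$th unit vector. Moreover, if the restriction of a foreign column to $Z_a$ has entries of both signs, and $S$ is the support of that restriction, then
\begin{align}\label{eq:order}
\tau_{al}\ge\max_{j\in S}\tau_{aj}\quad\text{for all $l\in Z_a$ downstream of a node of $S$.}
\end{align}
\end{enumerate}
\end{ass}

Condition \eqref{eq:order} is void in two important cases. The first is when each column of $B$ and $H$ has a single sign, as for harvesting, treatment, or interval uncertainty in $A$. Then the graph and all delays $\tau_{aj}\in[0,\infty]$ are arbitrary. The second is when the graph is acyclic and each $S_a$ is a single node. Then the signs in $B$ and $H$ are arbitrary.

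\subsection{Notation and Preliminaries}
Inequalities, absolute values, positive parts $(\cdot)^+$ and signs act entrywise, with $\sign0=0$. The vector of ones is $\one$, the $i$th column of $B$ is $B_i$, and the $i$th row of $E$ is $E_i$. A matrix is Metzler if it is nonnegative off the diagonal. For a matrix measure $N$ on $[0,\infty)$ we write $(N*\zeta)(t)=\int_{[0,t]}N(d\theta)\zeta(t-\theta)$, and similarly for a matrix function.

Two facts are used repeatedly. By Picard iteration, a Volterra system with locally bounded kernels and forcing, and globally Lipschitz nonlinearities, has a unique locally bounded solution. By \eqref{eq:metz}, for any modulations $D_1,D_2$ the matrix $A+BD_1E+HD_2G$ is Metzler and has no edges other than those of $A$.

\section{The Minimax Problem with Delayed and Decentralized Measurements}\label{sec:main}
Assumption~\ref{ass:main} is in force in Sections~\ref{sec:main}--\ref{sec:gain}. We first define the filters that appear in the solution. For station $a$, put
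\[
f^a(q)=A\T q-(G^a)\T\big|(H^a)\T q\big| .
\]
For $i\in I_a$, define $q_i:[0,\infty)\to\RR^n$ as follows. Its entries outside $Z_a$ are zero. For $j\in Z_a$, start from $q_{ij}(0-)=E_{ij}$ and let
\begin{align}\label{eq:q}
\dot q_{ij}(\theta)=f^a_j(q_i(\theta))\quad(\theta<\tau_{aj}),\qquad q_{ij}(\theta)=0\quad(\theta\ge\tau_{aj}).
\end{align}
Between consecutive delays this is a Lipschitz differential equation. Define a vector measure $\nu_i$ that records what \eqref{eq:q} removes. If $a$ reads $j$, then $\nu_{ij}$ has an atom of mass $q_{ij}(\tau_{aj}-)$ at $\tau_{aj}$ and the density $f^a_j(q_i(\theta))$ on $(\tau_{aj},\infty)$. Otherwise $\nu_{ij}=0$. Thus
\begin{align}\label{eq:dq}
dq_{ij}=f^a_j(q_i)\,d\theta-d\nu_{ij},\qquad j\in Z_a .
\end{align}
By \eqref{eq:metz}, $f^a_j(q)\ge0$ whenever $q\ge0$ and $q_j=0$. Hence $q_i\ge0$, $\nu_i\ge0$, and $f^a_j(q_i)\ge0$ for $j\notin Z_a$.

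Let $Q=[q_1\ \cdots\ q_m]$ and $N=[\nu_1\ \cdots\ \nu_m]$. Let $L_{ki}=B_k\T q_i$ if $a(k)=a(i)$, and $L_{ki}=0$ otherwise. The \emph{guaranteed capacity} of input $i$ is
\begin{align}\label{eq:c}
c_i(t)=q_i(t)\T\chi^{a(i)}+(N\T*x)_i(t)+(L\T*u)_i(t).
\end{align}
The owner of input $i$ can compute $c_i(t)$ from its record and its own past inputs. The kernels do not depend on the cost.

\subsection{Finite Horizon}
Let $p$ and $\kappa$, viewed as functions of the time to go, be the unique continuous solution of the Volterra system
\begin{align}\label{eq:fin}
\begin{aligned}
\dot p&=s+A\T p+G\T|H\T p-\delta|-N*|\kappa|,\qquad p(0)=0,\\
\kappa&=r+B\T p-L*|\kappa| .
\end{aligned}
\end{align}

\begin{thm}\label{thm:fin}
Suppose that \eqref{eq:metz}, \eqref{eq:s} and Assumption~\ref{ass:main} hold, and let $0<T<\infty$. The following statements are equivalent:
\begin{enumerate}[(i)]
\item Problem \eqref{eq:prob} has a finite value for every $x_0$.
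\item $\gamma\ge F\T p(T)$.
\end{enumerate}
If they fail, the value is $+\infty$ for every $x_0$. If they hold, the value is
\begin{align}\label{eq:VT}
V_T(x_0)=p(T)\T x_0-\sum_{i=1}^m(q_i*|\kappa_i|)(T)\T\chi^{a(i)},
\end{align}
and it is attained by the linear policy
\begin{align}\label{eq:polfin}
u_i(t)=-\sign\big(\kappa_i(T-t)\big)\,c_i(t).
\end{align}
\end{thm}

\begin{rem}
For zero priors the value is $p(T)\T x_0$. If all delays vanish, then $Q=0$, $L=0$, and $N$ is the atom $E\T$ at the origin. In that case $c=Ex$, and \eqref{eq:fin} is the differential equation of \cite{GJTR} in reversed time.
\end{rem}

The proof uses three lemmas. The first shows that $c$ is a lower bound on $Ex$.

\begin{lem}\label{lem:id}
Let $i\in I_a$. Every solution of \eqref{eq:plant} on $[0,t]$ satisfies
\begin{align}\label{eq:err}
E_ix(t)-c_i(t)=q_i(t)\T\big(x(0)-\chi^a\big)+\int_0^t\rho_i(\theta)\,d\theta,
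\end{align}
where, with $q_i$ evaluated at $\theta$ and all signals at $t-\theta$,
\[
\rho_i=q_i\T Fw+q_i\T H^av^a+|q_i\T H^a|\,G^ax+\sum_{j\notin Z_a}f^a_j(q_i)x_j .
\]
For a feasible solution $\rho_i\ge0$, and for $0\le T<t$,
\begin{align}\label{eq:tail}
\begin{aligned}
q_i(t)\T x(0)&+\int_{(t-T,t]}x(t-\theta)\T\nu_i(d\theta)\\
&+\int_{t-T}^tq_i(\theta)\T B^au^a(t-\theta)\,d\theta\ \le\ q_i(t-T)\T x(T).
\end{aligned}
\end{align}
\end{lem}
\begin{proof}
Put $\psi(\theta)=q_i(\theta)\T x(t-\theta)$, with $\psi(0-)=E_ix(t)$. By \eqref{eq:plant} and \eqref{eq:dq},
\[
-d\psi=x(t-\theta)\T d\nu_i+\big(q_i(\theta)\T B^au^a(t-\theta)+\rho_i(\theta)\big)\,d\theta .
\]
Integration over $[0,t]$ gives \eqref{eq:err}. For a feasible solution, $x\ge0$, $w\ge0$ and $|v^a|\le G^ax$, so $\rho_i\ge0$. Integration over $(t-T,t]$ then gives \eqref{eq:tail}.
\end{proof}

The second lemma shows that no nonlinear use of the record can improve this bound.

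\begin{lem}\label{lem:cap}
\leavevmode
\begin{enumerate}[(a)]
\item Along every feasible solution on which station $a$ follows a safe policy, $|u_i|\le c_i$ for all $i\in I_a$.
\item For every modulation $D$, the policy $u=Dc$ is admissible, and $c\ge0$ in closed loop.
\end{enumerate}
\end{lem}
\begin{proof}
(a) Fix $t$ and $i$. Lemma~\ref{lem:alt} in the Appendix gives a solution $x'$ on $[0,t]$ that satisfies \eqref{eq:world}, has the same input $u^a$ and the same record $Y_a(t)$, and has $E_ix'(t)=c_i(t)$. The earlier records also agree, so station $a$ follows its policy along $x'$. Safety gives $|u_i(t)|\le E_ix'(t)=c_i(t)$.

(b) Consider first the rule $u=Dc^+$. For each station it is a Volterra equation that determines $u^a$ from the record, so it is a policy. Its closed loops are uniquely solvable.

Suppose that a nonempty set of stations follows this rule and that $x(0)$ satisfies their priors. Suppose also that $w\ge0$, $|v|\le G|x|$, and $|u_k|\le E_k|x|$ for the remaining inputs. Let $\varepsilon(t)$ be the supremum over $[0,t]$ of $0$, of all $-x_j$, and of $c_i-E_ix$ for the inputs that follow the rule. It is finite. On a bounded time interval, with $C$ denoting various constants,
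\[
|u|\le Ex+C\varepsilon\one,\qquad |v|\le Gx+C\varepsilon\one .
\]
Thus $\rho_i(\theta)\ge-C\varepsilon(t-\theta)$, and \eqref{eq:err} gives $c_i(t)-E_ix(t)\le C\int_0^t\varepsilon$. Also
\[
\dot x\ge(A-|B|E-|H|G)x^+-C\varepsilon\one .
\]
By \eqref{eq:metz}, $\dot x_j\ge-C\varepsilon$ wherever $x_j<0$, so $-x_j(t)\le C\int_0^t\varepsilon$. Gr\"onwall's inequality yields $\varepsilon=0$, and the solution is feasible. Applying this to one station proves (P1), and applying it to all stations proves (P2).

By part (a), $c_i\ge0$ on all these solutions, for each input that follows the rule. They therefore also solve the loop with $c$ in place of $c^+$. Write the signals not governed by the rule as modulations of $G|x|$ and $E|x|$. For fixed modulations, $x(0)$ and $w$, both loops have unique solutions, so these coincide. Hence $u=Dc$ is admissible too.
\end{proof}

The third lemma identifies $|\kappa|$ as the multiplier of the constraint $|u|\le c$.

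\begin{lem}\label{lem:cost}
Every solution of \eqref{eq:plant} on $[0,T]$ satisfies
\begin{align}\label{eq:cost}
\begin{aligned}
J_T=V_T(x_0)&+\int_0^T\big(|\kappa|\T c+\kappa\T u\big)dt+\int_0^T(F\T p-\gamma)\T w\,dt\\
&+\int_0^T\big((H\T p-\delta)\T v-|H\T p-\delta|\T Gx\big)dt,
\end{aligned}
\end{align}
where $p$ and $\kappa$ are evaluated at $T-t$. Moreover, for every set $\mathcal A$ of stations,
\[
\pi^{\mathcal A}=p-\sum_{i:\,a(i)\in\mathcal A}q_i*|\kappa_i|
\]
is nonnegative and nondecreasing. In particular, so is $p$.
\end{lem}
\begin{proof}
Integrate the derivative of $p(T-t)\T x(t)$ and use \eqref{eq:fin}. This shows that $J_T$ is the sum of the last two integrals in \eqref{eq:cost} and
\[
p(T)\T x_0+\int_0^T\Big((N*|\kappa|)\T x+(\kappa+L*|\kappa|)\T u\Big)dt,
\]
with coefficients evaluated at $T-t$. By Fubini's theorem, the two convolution terms contribute $\int_0^T|\kappa(T-t)|\T(N\T*x+L\T*u)(t)\,dt$. Substituting \eqref{eq:c} gives \eqref{eq:cost}.

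The functions $p,\kappa$ do not depend on the priors. Given any $x_0\ge0$, let $\chi^a$ be the restriction of $x_0$ to $Z_a$ for $a\in\mathcal A$, and zero otherwise. Then $V_T(x_0)=\pi^{\mathcal A}(T)\T x_0$. For $T<T'$, apply the policy \eqref{eq:polfin} for horizon $T'$ against $w=0$ and
\begin{align}\label{eq:adv}
v(t)=\begin{cases}\diag\big(\sign(H\T p(T-t)-\delta)\big)Gx(t),&t\le T,\\ -\diag(\sign\delta)\,Gx(t),&t>T.\end{cases}
\end{align}
By Lemma~\ref{lem:cap}, the solution is feasible and $|u|\le c$. Identity \eqref{eq:cost} gives $V_T\le J_T$ and $J_{T'}\le V_{T'}$. After time $T$ the running cost is nonnegative by \eqref{eq:s}, so $J_T\le J_{T'}$. Thus $\pi^{\mathcal A}$ is nondecreasing, and $\pi^{\mathcal A}(0)=0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fin}]
For any admissible policy, the first integral in \eqref{eq:cost} is nonnegative by Lemma~\ref{lem:cap}(a). The disturbance \eqref{eq:adv} makes the third integral zero. Taking $w=0$ shows that the value is at least $V_T(x_0)$. If (ii) fails, some entry of $F\T p(T-t)-\gamma$ is positive on an interval. Large values of the corresponding entry of $w$ then make the cost arbitrarily large.

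If (ii) holds, the second integral is nonpositive, because $p$ is nondecreasing and $F\ge0$. The third is nonpositive for every feasible solution. The policy \eqref{eq:polfin} is admissible and makes the first integral zero. Its cost is therefore at most $V_T(x_0)$.
\end{proof}

\subsection{Infinite Horizon}
Call the measurement pattern \emph{detectable} if $Q$ is integrable on $[0,\infty)$. This holds whenever each station reads every node of its zone. By Corollary~\ref{cor:gain} below, it is also necessary for robust stabilization. For a detectable pattern, the quantities
\[
\bar Q=[\bar q_1\ \cdots\ \bar q_m]=\int_0^\infty Q\,d\theta,\qquad \bar L=\int_0^\infty L\,d\theta,\qquad \bar N=N([0,\infty))
\]
are finite. The counterpart of \eqref{eq:source} is the following system in $p\in\RR^n$ and $\kappa\in\RR^m$:
\begin{align}\label{eq:alg}
\begin{aligned}
0&=s+A\T p+G\T|H\T p-\delta|-\bar N|\kappa|,\\
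\kappa&=r+B\T p-\bar L|\kappa|,\qquad\qquad p\ge\bar Q|\kappa| .
\end{aligned}
\end{align}

\begin{thm}\label{thm:inf}
Suppose that \eqref{eq:metz}, \eqref{eq:s} and Assumption~\ref{ass:main} hold, and that the pattern is detectable. For $T=\infty$, the following statements are equivalent:
\begin{enumerate}[(i)]
\item Problem \eqref{eq:prob} has a finite value for every $x_0$.
\item System \eqref{eq:alg} has a solution with $\gamma\ge F\T p$.
\end{enumerate}
If they hold, the solution of \eqref{eq:fin} converges to a solution $(p^*,\kappa^*)$ of \eqref{eq:alg}, and $p^*\le p$ for every solution $(p,\kappa)$ of \eqref{eq:alg}. The value is
\begin{align}\label{eq:Vinf}
(p^*)\T x_0-\sum_{i=1}^m|\kappa_i^*|\,\bar q_i\T\chi^{a(i)},
\end{align}
and it is attained by $u_i=-\sign(\kappa_i^*)\,c_i$. For zero priors, the value is $(p^*)\T x_0$ and this policy is linear and time-invariant.
\end{thm}

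\begin{proof}
(ii)$\Rightarrow$(i). Let $(p,\kappa)$ be as in (ii), and apply the admissible policy $u_i=-\sign(\kappa_i)c_i$. Then $\kappa\T u=-|\kappa|\T c$. Integrate the derivative of $p\T x$, use \eqref{eq:alg}, and discard the nonpositive disturbance terms. For every finite $T$ this gives
\[
J_T\le p\T x_0-p\T x(T)+|\kappa|\T\int_0^T\big(\bar N\T x+\bar L\T u-c\big)dt .
\]
By Fubini's theorem and \eqref{eq:c}, the quantity
\[
\bar q_i\T\chi^{a(i)}+\int_0^T\big(\bar N\T x+\bar L\T u-c\big)_i\,dt
\]
is the integral over $t\in(T,\infty)$ of the left side of \eqref{eq:tail}, with $x(0)$ replaced by $\chi^{a(i)}\le x(0)$ in its first term. It is therefore at most $\bar q_i\T x(T)$. Since $(p-\bar Q|\kappa|)\T x(T)\ge0$, we obtain
\begin{align}\label{eq:upper}
J_T\le p\T x_0-\sum_i|\kappa_i|\,\bar q_i\T\chi^{a(i)}\qquad\text{for all }T .
\end{align}

(i)$\Rightarrow$(ii). After any time $T$, the disturbances can use $w=0$ and the second line of \eqref{eq:adv}, which makes the running cost nonnegative. The infinite horizon value is thus at least the value for horizon $T$. By Theorem~\ref{thm:fin}, $\gamma\ge F\T p(T)$ for all $T$, and $V_T(x_0)$ is bounded above in $T$.

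Let $\chi$ be the entrywise maximum of the priors. Lemma~\ref{lem:cost} gives $p\ge Q*|\kappa|$, so $V_T(\chi+\one)\ge p(T)\T\one$. Hence $p(T)$ is bounded. Each $\pi^{\mathcal A}$ is nondecreasing and at most $p$, so it converges. Since
\[
\kappa_i=r_i+B_i\T\pi^{\{a(i)\}},
\]
the pair $(p,\kappa)$ has a limit $(p^*,\kappa^*)$. By dominated convergence, the convolutions of $|\kappa|$ with $N$, $L$ and $Q$ tend to $\bar N|\kappa^*|$, $\bar L|\kappa^*|$ and $\bar Q|\kappa^*|$. The right side of the first equation in \eqref{eq:fin} therefore has a limit, which is zero because $p$ is bounded. Thus $(p^*,\kappa^*)$ solves \eqref{eq:alg}, and $\gamma\ge F\T p^*$.

The value is at least $\lim_TV_T(x_0)$, which is \eqref{eq:Vinf}. By \eqref{eq:upper}, the stated policy attains it. Finally, let $(\hat p,\hat\kappa)$ be any solution of \eqref{eq:alg}. With zero priors and $\gamma=F\T\hat p$, Theorem~\ref{thm:fin} and \eqref{eq:upper} give $p(T)\T x_0\le\hat p\T x_0$ for all $x_0\ge0$. Hence $p^*\le\hat p$.
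\end{proof}

When no station draws on the zone of another, it is enough to impose the input bounds in closed loop. The \emph{local loop} of station $a$ consists of its policy and the plant restricted to $Z_a$, with $v=DGx$ and with all other states and all other stations' inputs set to zero.

\begin{prop}\label{prop:joint}
Suppose that the priors are zero and that $E_k$ vanishes on $Z_a$ whenever $k\notin I_a$. Then Theorems~\ref{thm:fin} and~\ref{thm:inf} remain true if (P1) is replaced by the requirement that, for given initial state, $w$ and $D$, each local loop has at most one solution on each interval $[0,t]$.
\end{prop}
\begin{proof}
The linear policies satisfy the new requirement. It remains to prove $|u_i(t)|\le c_i(t)$ in closed loop for all policies of the new class. Take the solution $x'$ constructed in Lemma~\ref{lem:alt}. Its initial state and its forcing $Fw'$ are supported on $Z_a$, and its restriction to $Z_a$ solves the local loop.

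Run the full closed loop with the same initial state, the same $w'$ and the same modulation of $v$. By (P2) it has a feasible solution $x''$, and this vanishes at all nodes not downstream of $Z_a$. The remaining nodes outside $Z_a$ have no edges into $Z_a$. Together with the hypothesis on $E_k$, this shows that $x''$ also solves the local loop on $Z_a$. By uniqueness $x''=x'$ there, so station $a$ applies the original input. Feasibility of $x''$ gives $|u_i(t)|\le E_ix'(t)=c_i(t)$.
\end{proof}

\section{The Case of Sign-Definite Disturbances: Linear Programming}
Suppose that $H\ge0$ and $\delta\le0$, which includes the case where $v$ is absent. Put $\tilde A=A+HG$ and $\tilde s=s-G\T\delta$. Once $\bar Q,\bar L,\bar N$ are known, the synthesis reduces to a linear program in $n+m$ variables:
\begin{align}\label{eq:lp}
\begin{aligned}
&\text{Maximize }\ \one\T(p-\bar Q\zeta)\ \text{ over } p\in\RR^n,\ \zeta\in\RR^m\\
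&\text{subject to }\ \tilde s+\tilde A\T p\ge\bar N\zeta,\quad -\zeta\le r+B\T p-\bar L\zeta\le\zeta,\quad p\ge\bar Q\zeta .
\end{aligned}
\end{align}

\begin{thm}\label{thm:lp}
In the setting of Theorem~\ref{thm:inf}, let $H\ge0$ and $\delta\le0$, and let \eqref{eq:s} be strict in every entry. If \eqref{eq:alg} is solvable, then \eqref{eq:lp} has a maximizer. Every maximizer has $p=p^*$ and solves \eqref{eq:alg} with $\kappa=r+B\T p-\bar L\zeta$. For zero priors and $\gamma\ge F\T p$, the policy $u_i=-\sign(\kappa_i)c_i$ is optimal.
\end{thm}
\begin{proof}
Since $p^*\ge0$, the point $(p^*,|\kappa^*|)$ is feasible. Run the optimal policy from $x_0=\one$ against $w=0$ and $v=Gx$. Strictness of \eqref{eq:s} and the bound \eqref{eq:upper} make $x$ integrable. Then $u$, $c$ and $\dot x$ are integrable, and $x\to0$. Denoting integrals over $[0,\infty)$ by bars,
\[
\tilde A\bar x+B\bar u=-\one,\qquad |\bar u_i|\le\bar c_i=\bar q_i\T\chi^{a(i)}+(\bar N\T\bar x+\bar L\T\bar u)_i .
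\]
Let $(p,\zeta)$ be feasible, with slack $\sigma=\tilde s+\tilde A\T p-\bar N\zeta$. Substitution gives
\begin{align}\label{eq:dual}
J_\infty=\tilde s\T\bar x+r\T\bar u\ \ge\ \one\T p-\sum_i\zeta_i\,\bar q_i\T\chi^{a(i)}+\sigma\T\bar x+(\zeta-|\kappa|)\T\bar c .
\end{align}
First let each $\chi^a$ be the restriction of $\one$ to $Z_a$. Then $J_\infty\le\one\T(p^*-\bar Q|\kappa^*|)$, so \eqref{eq:dual} shows that $(p^*,|\kappa^*|)$ is a maximizer. Moreover $\bar x>0$ and $\bar c>0$, since $x$ and, by \eqref{eq:err}, $c$ are positive near $t=0$. Every maximizer therefore has $\sigma=0$ and $\zeta=|\kappa|$. It solves \eqref{eq:alg}, so $p\ge p^*$. With zero priors, \eqref{eq:dual} gives $\one\T p\le\one\T p^*$, and hence $p=p^*$. Optimality follows from \eqref{eq:upper}.
\end{proof}

\section{\texorpdfstring{$L_1$}{L1}-Induced Gain and Delay Margins}\label{sec:gain}
From now on the priors are zero, except in the Appendix. If $\delta=0$, the output $z=s\T x+r\T u$ is nonnegative. Its $L_1$-induced gain is the supremum of $\int_0^\infty z\,dt\big/\int_0^\infty\one\T w\,dt$ for $x_0=0$, over nonzero integrable $w\ge0$ and all $|v|\le Gx$. A policy is \emph{robustly stabilizing} if, for some constant $C$, all closed-loop solutions satisfy
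\[
\int_0^T\one\T x\,dt\le C\Big(\one\T x_0+\int_0^T\one\T w\,dt\Big)\qquad\text{for all }T .
\]

\begin{cor}\label{cor:gain}
Suppose that \eqref{eq:metz} and Assumption~\ref{ass:main} hold.
\begin{enumerate}[(a)]
\item An admissible robustly stabilizing policy exists if and only if the pattern is detectable and \eqref{eq:alg} is solvable for $s=\one$, $r=0$, $\delta=0$. In that case a linear time-invariant one exists.
\item Let $\delta=0$ and $s\ge E\T|r|$. If the pattern is detectable and \eqref{eq:alg} is solvable, the minimum $L_1$-induced gain over admissible policies is $\max_k(F\T p^*)_k$.
\end{enumerate}
\end{cor}
\begin{proof}
(a) Under an admissible policy $c\ge0$, so \eqref{eq:err} gives $q_i(t)\T x_0\le E_ix(t)$. Taking $x_0=\one$ and $w=0$ shows that robust stabilization implies detectability. Theorem~\ref{thm:inf} with $\gamma=C\one$ then gives a solution of \eqref{eq:alg}. The converse is \eqref{eq:upper} with $\gamma=F\T p$.

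(b) The upper bound is \eqref{eq:upper}. Conversely, let a policy have gain $g$, and put $\gamma=g\one$. From $x_0=0$ it has $J_T\le0$ for every $w$ supported in $[0,T]$. The proof of Theorem~\ref{thm:fin} then gives $g\one\ge F\T p(T)$. Let $T\to\infty$.
\end{proof}

\begin{exmp}[An exact delay margin]\label{ex:margin}
Let $\dot x=x+u+v+w$, with $|u|\le4x$, $|v|\le x$, cost $x$ and measurement delay $\tau$. Then $q=4$ on $[0,\tau)$, so $\bar N=4$ and $\bar Q=\bar L=4\tau$. System \eqref{eq:alg} is solvable exactly when $\tau<1/4$, with
\[
\kappa=\frac1{2-8\tau},\qquad p=\frac{1+4\tau}{2-8\tau},\qquad u(t)=-4\Big(x(t-\tau)+\int_{t-\tau}^tu(t')\,dt'\Big).
\]
Signals at negative times are read as zero. For $\tau\ge1/4$, no admissible policy, linear or not, is robustly stabilizing.

Now split $u$ into two inputs, each bounded by $2x$ and owned by its own station with the same measurement. Then $q_i=2e^{-2\theta}$ on $[0,\tau)$ and $\kappa_i=p/(2-e^{-2\tau})$. The margin falls to $\frac12\ln\frac32\approx0.203$. The difference is the price of not relying on the other station.
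\end{exmp}

\begin{exmp}[Certainty equivalence fails]
Let one station read both states of
\[
\dot x_1=x_1+u_1+v+x_2+u_2,\qquad \dot x_2=-x_2
\]
with delay $\tau<1/4$. Let $|u_1|\le4x_1$, $|u_2|\le x_2$ and $|v|\le x_1$, with cost $x_1+x_2-u_2$. On $[0,\tau)$ we have $q_1=(4,\,4-4e^{-\theta})\T$ and $q_2=(0,\,e^{-\theta})\T$. In terms of $\pi=p-\bar Q|\kappa|$, the unique solution of \eqref{eq:alg} is
\[
\kappa_1=\pi_1=\frac1{2-8\tau},\qquad \kappa_2=\pi_1-1,\qquad \pi_2=1+\pi_1-|\pi_1-1| .
\]
The optimal input is $u_2=c_2$ for $\tau<1/8$ and $u_2=-c_2$ for $\tau>1/8$. Thus the delay reverses the direction of control, although $x_2$ can be predicted exactly for $t\ge\tau$.
\end{exmp}

\section{The Case of General Measurement Patterns}
When \eqref{eq:order} fails, a station may learn where mass is by seeing that it has not arrived elsewhere. The guaranteed capacity can then be nonlinear, and this is enough to make the problem intractable.

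\begin{thm}\label{thm:hard}
Consider problem \eqref{eq:prob} with $T=\infty$ and $x_0=0$, under \eqref{eq:metz} and \eqref{eq:s}. It is NP-hard to distinguish the value $0$ from the value $+\infty$. This holds even with one station, all delays in $\{0,\infty\}$, $F=I$, $\delta=0$, an acyclic graph, and all entries of $A,B,E,G,H,s,r$ in $\{0,\pm1\}$.
\end{thm}
\begin{proof}
We reduce from 3-SAT \cite{GJ}. Take $K$ clauses $C=(\ell_1,\ell_2,\ell_3)$, each with three distinct literals. Introduce a state $\xi$, a state $y_\ell$ for each literal, and states $z_C,g_{C2},g_{C3}$ for each clause. Omitting the entry of $w$ that is added to every equation, the dynamics are
\begin{align*}
\dot\xi&=-\xi,\qquad \dot y_k=-y_k+\xi+u_k,\qquad \dot y_{\neg k}=-y_{\neg k}+\xi-u_k,\\
\dot z_C&=-z_C+y_{\ell_1}-v_{C1},\\
\dot g_{Cj}&=-g_{Cj}+(y_{\ell_1}+v_{C1})+(y_{\ell_j}+v_{Cj}),\qquad j=2,3.
\end{align*}
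Here $k$ ranges over the variables. The bounds are $|u_k|\le\xi$ and $|v_{Cj}|\le y_{\ell_j}$ for $j=1,2,3$. Each clause also has an input $|u_C|\le z_C$ that does not enter the dynamics. Set $s\T x+r\T u=\sum_C(z_C-u_C)$. The entry of $\gamma$ is $0$ at $\xi$ and $2K$ elsewhere. The states $z_C$ are not read, and all others are read without delay. Since $A-|B|E-|H|G=-I$ and $s=E\T|r|$, conditions \eqref{eq:metz} and \eqref{eq:s} hold.

\emph{Suppose the formula is satisfiable.} Fix a satisfying assignment, and choose $u_k=\pm\xi$ so that true literals receive no flow from $\xi$. For a true literal $\ell$ and $x_0=0$, we then have $\int_0^Ty_\ell\le\int_0^Tw_{y_\ell}$. In each clause choose a true literal $\ell_j$.

If $j=1$, put $u_C=0$. Then $\int_0^Tz_C\le\int_0^T(2y_{\ell_1}+w_{z_C})$. Otherwise let $\dot b_C=-b_C+2y_{\ell_1}$ with $b_C(0)=0$, and put $u_C=(b_C-g_{Cj})^+$. The quantity $d=z_C+g_{Cj}-b_C$ satisfies
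\[
\dot d=-d+(y_{\ell_j}+v_{Cj})+w_{z_C}+w_{g_{Cj}} .
\]
From every nonnegative initial state, all states and $d$ remain nonnegative. Hence $0\le u_C\le z_C$, and the policy is admissible. Also $z_C-u_C\le d$, and for $x_0=0$ we have $\int_0^Td\le\int_0^T(2y_{\ell_j}+w_{z_C}+w_{g_{Cj}})$. Summing over the clauses gives $J_T\le0$. Since $w=0$ gives zero cost under every admissible policy, the value is $0$.

\emph{Suppose the formula is unsatisfiable.} Fix an admissible policy. Let $w_\xi=M$ on $[0,1]$, and let $w$ vanish otherwise. Take $v_{C1}=-y_{\ell_1}$ and $v_{Cj}=y_{\ell_j}$ for $j=2,3$. With $m_C=\min_{j\le3}y_{\ell_j}$, the disturbances
\[
v'_{C1}=v_{C1}+2m_C,\qquad v'_{Cj}=v_{Cj}-2m_C\quad(j=2,3)
\]
also satisfy the bounds and produce the same measurements. They replace $z_C$ by $z_C-2e^{-t}*m_C$. Safety therefore forces $z_C-u_C\ge2e^{-t}*m_C$.

The sum $y=y_k+y_{\neg k}$ does not depend on $k$, and $\int_0^\infty y=2M$. At any given time, declare false a literal with the larger state in each complementary pair. Some clause then has three false literals, so $\sum_Cm_C\ge y/2$. Consequently $J_\infty\ge2\int_0^\infty\sum_Cm_C\ge2M$, and $M$ is arbitrary.
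\end{proof}

The only part of Assumption~\ref{ass:main}(b) that these instances violate is \eqref{eq:order}, for the columns of the disturbances $v_{C1}$.

\section{Example: Water-flow Network with Local Delayed Gauges}\label{sec:river}
We adapt the river of \cite{GJTR}. Here rain may fall on each section separately, and each leak is bounded by the volume of the section that it leaves. For $j=2,\dots,n$, the flow from section $j$ to section $j-1$ is
\[
\phi_j=\beta x_j-u_j+v_j,\qquad |u_j|\le bx_j,\qquad |v_j|\le gx_j ,
\]
and $\phi_1=\phi_{n+1}=0$. The dynamics are $\dot x_j=-\alpha x_j-\phi_j+\phi_{j+1}+w_j$. We assume $\alpha,b,g>0$ and $\beta\ge b+g$, so that \eqref{eq:metz} holds. The output is the volume $x_1$ of the lowest section.

Each dam $j$ is a station that reads only $x_j$, with a finite delay $\tau_j$. Every dam affects the measurements of all dams below it, and these never receive its data. The pattern is therefore not partially nested. Nevertheless, the zones are single nodes, so Assumption~\ref{ass:main} and Proposition~\ref{prop:joint} apply.

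Put $\lambda=\alpha+\beta+g$. The only nonzero entry of $q_j$ is $be^{-\lambda\theta}$ on $[0,\tau_j)$, with integral $h_j=b(1-e^{-\lambda\tau_j})/\lambda<1$. The equations in \eqref{eq:alg} become $p_1=1/\alpha$ and
\begin{align*}
\alpha p_j&=\beta(p_{j-1}-p_j)+g|p_{j-1}-p_j|-be^{-\lambda\tau_j}|\kappa_j|,\\
\kappa_j&=p_j-p_{j-1}-h_j|\kappa_j| .
\end{align*}
The first excludes $p_j>p_{j-1}\ge0$. Hence $\kappa_j=-(p_{j-1}-p_j)/(1-h_j)$, and
\[
p_j=\frac1\alpha\prod_{k=2}^j\frac{\beta_k}{\alpha+\beta_k},\qquad \beta_k=\beta+g-\frac{be^{-\lambda\tau_k}}{1-h_k}.
\]
The identity $\beta_j(1-h_j)-\alpha h_j=\beta+g-b>0$ gives both $\beta_j>0$ and the remaining condition $p_j\ge h_j|\kappa_j|$. For $\gamma\ge p$, the value is $p\T x_0$, attained by
\[
u_j(t)=be^{-\lambda\tau_j}x_j(t-\tau_j)+b\int_0^{\tau_j}e^{-\lambda\theta}u_j(t-\theta)\,d\theta .
\]
The design takes $O(n)$ operations. Each dam needs only its own gauge and its own recent commands. No well-posed nonlinear policy that keeps the input bounds does better, including one in which the dams signal to each other through the water.

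\section{Conclusions}
Under Assumption~\ref{ass:main}, the minimax linear regulator remains explicitly solvable over safe policies when measurements are delayed and decentralized. A linear policy is optimal. For detectable patterns on the infinite horizon, the sensors and delays enter the synthesis through three constant matrices. The resulting equations give exact limits on gain and delay, and they show that the state feedback gain cannot in general be reused. If condition \eqref{eq:order} is dropped, the problem is NP-hard.

Two questions are not settled here. One is the effect of measurement noise. The other is the optimal performance of stations that share a zone and are allowed to rely on each other's policies to keep their bounds.

\appendix
\section{A Consistent Trajectory Attaining the Capacity Bound}
\begin{lem}\label{lem:alt}
Suppose that \eqref{eq:metz} and Assumption~\ref{ass:main} hold. Let $i\in I_a$, and take a feasible solution on $[0,t]$ with $x(0)\ge\chi^a$. There is a solution $x'$ on $[0,t]$ that satisfies \eqref{eq:world}, has the same input $u^a$ and the same record $Y_a(t)$, and has $E_ix'(t)=c_i(t)$.
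\end{lem}
\begin{proof}
Write $Z=Z_a$, $\tau_j=\tau_{aj}$ and $q=q_i$. The \emph{age} of a time $t'\le t$ is $\theta=t-t'$, and $q$ is always evaluated at the age. By feasibility, $v^a=DG^ax$ for a modulation $D$. We construct $x'$ with foreign signal $D'G^ax'$ and disturbance $w'\ge0$. The number $c_i(t)$ depends only on the record and on $u^a$. It is therefore enough to preserve these and to make the right side of \eqref{eq:err} vanish for $x'$.

\emph{Case (a).} Here $Z$ contains all nodes. If $t\ge\tau_a$, keep the given solution until time $t-\tau_a$. Otherwise start from $x'(0)=\chi^a$. On the remaining interval, use $w'=0$ and $D'=-\diag(\sign((H^a)\T q))$. Since $q$ vanishes at ages at least $\tau_a$, the right side of \eqref{eq:err} is zero.

\emph{Case (b), step 1: the foreign signal.} Let $h_k$ be the restriction of the $k$th foreign column to $Z$. If $h_k\ge0$, put $D'_{kk}=-1$. If $h_k\le0$ and $h_k\ne0$, put $D'_{kk}=1$. In both cases
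\begin{align}\label{eq:mono}
h_k(D_{kk}-D'_{kk})\ge0 .
\end{align}
If $h_k$ has both signs, let $\tau^k$ be the largest delay on its support. Put $D'_{kk}=D_{kk}$ at ages at least $\tau^k$, where $q\T h_k=0$. Put $D'_{kk}=-\sign(q\T h_k)$ at smaller ages. At every age we now have
\begin{align}\label{eq:tight}
q\T H^aD'=-|q\T H^a| .
\end{align}
Let $A'=A+H^aD'G^a$. It is Metzler, it has only edges of $A$, and $f^a(q)=(A')\T q$.

\emph{Step 2: nodes outside the zone.} We will choose $x'(0)$ and $Fw'$ supported on $Z$, and let
\[
\dot x'=A'x'+B^au^a+Fw' .
\]
By \eqref{eq:metz}, each column of $B^a$ is supported downstream of $Z$, because the corresponding row of $E$ is nonzero and supported on $Z$. Hence $x'_j=0$ at every node that is not downstream of $Z$. Any other node $j\notin Z$ has no edge into $Z$, so $f^a_j(q)=0$. Thus the last sum in $\rho_i$ vanishes for $x'$, and the equation for $x'_Z$ involves no states outside $Z$.

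\emph{Step 3: nodes inside the zone.} The given solution satisfies
\[
\dot x_Z=A'_{ZZ}x_Z+(B^au^a)_Z+\eta,\qquad
\eta=\varphi+\sum_kh_k(D_{kk}-D'_{kk})\,G^a_{kZ}\,x_Z .
\]
Here $G^a_{kZ}$ is the $k$th row of $G^a$ restricted to $Z$. The vector $\varphi$ is the sum of $(Fw)_Z$ and the inflow from outside $Z$ under the Metzler matrix $A+H^aDG^a$, so $\varphi\ge0$.

Define $\xi:[0,t]\to\RR^Z$ as follows. Put $\xi_j(0)=0$ if $\tau_j\le t$, and $\xi_j(0)=x_j(0)-\chi^a_j\ge0$ otherwise. Let
\begin{align*}
\dot\xi_j&=0, & (Fw')_j&=(A'_{ZZ}\xi+\eta)_j &&\text{at ages }\theta\ge\tau_j,\\
\dot\xi_j&=(A'_{ZZ}\xi+\eta)_j, & (Fw')_j&=0 &&\text{at ages }\theta<\tau_j .
\end{align*}
Then $x'_Z=x_Z-\xi$ solves the required equation, and $x'(0)\ge\chi^a$. The record is unchanged, because $\xi_j=0$ on $[0,t-\tau_j]$.

Since $q_j$ vanishes at ages at least $\tau_j$, we have $q\T Fw'=0$ and $q(t)\T(x'(0)-\chi^a)=0$. Together with \eqref{eq:tight} and step 2, this makes the right side of \eqref{eq:err} zero.

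\emph{Step 4: the forcing is nonnegative.} Fix $j\in Z$ with $\tau_j\le t$. Let $P$ be the set of nodes in $Z$ that have $j$ downstream of them, and consider the times in $[0,t-\tau_j]$. If a column $h_k$ has both signs and its support meets $P$, then \eqref{eq:order} gives $\tau^k\le\tau_j$. Hence $D'_{kk}=D_{kk}$ on this interval. With \eqref{eq:mono}, this shows that $\eta_P\ge0$ there.

No edge enters $P$ from $Z\setminus P$. So $\xi_P$ solves a linear system with nonnegative input and initial value, whose matrix is $A'_{PP}$ with some rows set to zero. That matrix is Metzler, and therefore $\xi_P\ge0$. Since $\xi_j=0$ on the interval, $(A'_{ZZ}\xi+\eta)_j\ge0$.

The prescribed forcing is thus nonnegative and supported on nodes that the station reads. By the condition on $F$ in Assumption~\ref{ass:main}(b), it is produced by an integrable $w'\ge0$.
\end{proof}

\end{document}
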